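# Supervising an Arbitrary Search Engine at Additive Cost in Noisy Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study supervisor-searcher cooperation for a convex Lipschitz function on a compact convex set of diameter $D$. The function is observed through unbiased subgradient estimates whose variance in each direction is at most a known $\sigma^2$. Given any $K$ trial points, we compute a convex combination whose value is, with high probability, within $\epsilon$ of the best of them. This takes $O(\sigma^2D^2\epsilon^{-2}\log K)$ estimates plus logarithmically many per point, and the Lipschitz constant enters only through an iterated logarithm. The cost of the noise is therefore paid once instead of $K$ times. The bound is optimal up to the logarithmic factors in the per-point cost. It cannot be attained by switching among the points, or from noisy function values alone. We derive a supervisor for an arbitrary search engine that uses, on average, polylogarithmically many estimates per iteration. With high probability it never increases the true objective, and it matches a trial point of age $a$ to within $\sigma D/\sqrt a$, up to a logarithmic factor. A faster rate holds under quadratic growth, and variants are given for unknown $\sigma$.

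**Key Words.** Noisy optimization, stochastic approximation, supervisor-searcher cooperation, convex minimization, oracle complexity.

## 1. Introduction

When an objective comes from measurement or simulation, the methods that are fastest on exact data are often the least dependable. We consider the problem

$$\min F(x),\qquad x\in X, \tag{1}$$

where $F$ is convex and only noisy estimates of its subgradients are available. Stochastic approximation (SA, Ref. 2) is reliable for (1), but it slows down as the Lipschitz constant or the condition number grows. The Barzilai–Borwein method (Ref. 3), surrogate models and learned optimizers can be much faster, but they may fail without warning.

Liu and Dai (Ref. 1) proposed to combine the two kinds of method. In their supervisor-searcher cooperation (SSC), a fast search engine offers a trial point at each iteration, and a comparison of function values decides whether it replaces the SA step. Their principle is that reliability should come from the supervisor and speed from the engine. They proved results of this kind for exact data and one engine, and studied stochastic noise by experiment. The framework was developed in Ref. 4, and related safeguards appear in Refs. 5–6.

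Under noise, the principle meets a counting obstacle. Suppose that the engine has offered $K$ points in a set of diameter $D$, and that we want a point within $\epsilon$ of the best of them. With gradient noise of size $\sigma$, even two points can require about $\sigma^2D^2/\epsilon^2$ observations. Three approaches to the problem with $K$ points are known.

- (i) One can compare noisy values. If their variance is $\sigma_0^2$, this costs of order $K\sigma_0^2/\epsilon^2$ evaluations (Refs. 7–8). Values are used in this way to choose among solvers in Refs. 9–10.
- (ii) One can run SA or mirror descent on the convex hull of the points (Refs. 11–12). The cost is roughly $(M^2+\sigma^2)D^2\epsilon^{-2}\log K$, where $M$ is the Lipschitz constant. Acceleration (Ref. 13) replaces the first term by one that depends polynomially on the smoothness constant. These are the very terms that make SA slow.
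- (iii) One can hold a tournament in which each match is a noisy bisection on a segment. This is done by Sidford and Zhang (Ref. 14) and by Marsden, O'Carroll, Sidford, and Zhang (Ref. 15), the work closest to ours. The dependence on $M$ becomes logarithmic, but each of the $K-1$ matches costs $\sigma^2D^2/\epsilon^2$.

Suppose that the supervisor may spend only a few observations per iteration. Then the error of (i) and (iii) stays at the noise level, while (ii) guarantees no more than SA alone.

We show that this obstacle can be removed. Assume that $F$ is convex and $M$-Lipschitz, and that the estimates are unbiased with variance at most $\sigma^2$ in each direction. Then, with probability $1-\beta$, the task is accomplished with

$$O\Big(K\lambda\log\frac{K\lambda}{\beta}+\frac{\sigma^2D^2}{\epsilon^2}\log\frac{2K}{\beta}\Big),\qquad \lambda=O\big(\log\log(16+MD/\epsilon)\big), \tag{2}$$

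subgradient estimates and no function values (Theorem 4.1). The product in (i) and (iii) has become a sum, without the polynomial dependence on $M$ in (ii). To our knowledge, no such bound was known.

From (2) we obtain a supervisor for any engine. With high probability, its iterates satisfy

$$F(x_k)\le F(x_{k-1}),\qquad F(x_k)\le F(z_j)+O\Big(\sigma D\sqrt{\frac{\log(4k/\beta)}{k-j+1}}\Big)$$

for every trial point $z_j$ with $j\le k$ (Theorem 4.2). Its average cost per iteration is polylogarithmic; the engine's own work is not counted. Under quadratic growth, the noise term has the faster SA order, with no condition number. The supervisor needs upper bounds on $\sigma$ and $M$, and Theorem 4.3 relaxes the first requirement. These results concern matching the trial points. They do not address the question in Ref. 15 of whether (1) itself can be solved at additive cost.

Several tools are borrowed. These are the median of means (Ref. 16), bisection on an exponent (Ref. 17), multiplicative weights with linear factors (Ref. 18), and Catoni's influence function (Ref. 19). We also use shrinking radii (Ref. 20), dyadic time blocks (Ref. 21), and Lepski's ordering of unknown scales (Ref. 22). That mixing can beat selecting is familiar in statistical aggregation (Ref. 12). The new ingredients are a one-sided step that moves all trial points to nearly the same height without harming any of them, and a weighting scheme that needs only this bound on their heights.

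Section 2 states the assumptions, and Section 3 defines the algorithm. Section 4 establishes its convergence and speed. Section 5 gives the lower bounds.

## 2. Supervisor-Searcher Cooperation under Noise

Let $X\subset R^n$ be convex and compact, with diameter at most $D$. We write $|\cdot|$ for the Euclidean norm and $F^*$ for the minimum in (1). Logarithms are natural unless a base is shown, and $O(\cdot)$ hides only absolute constants. We assume the following.

**(A1)** For each $x\in X$ there is a vector $g(x)$ with $|g(x)|\le M$ such that

$$F(y)\ge F(x)+g(x)^T(y-x),\qquad y\in X.$$

**(A2)** A call at $x\in X$ returns a random vector $\hat g$. Conditionally on the past,

$$E\hat g=g(x),\qquad E\big[(\hat g-g(x))^Tu\big]^2\le\sigma^2|u|^2,\qquad u\in R^n.$$

The usual bound $E|\hat g-g(x)|^2\le\sigma^2$ implies the second condition. The noise may depend on $x$, and it need have no higher moments. Until Theorem 4.3, the upper bounds $M$ and $\sigma>0$ are known. For exact data, any positive $\sigma$ will do.

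Some statements use a third assumption. The algorithm does not need to know whether it holds, or the value of $\mu$.

**(A3)** There are $x^*\in X$ and $\mu>0$ such that $F(x)-F^*\ge(\mu/2)|x-x^*|^2$ on $X$.

A *search engine* is any rule that produces a point $z_k\in X$ at iteration $k=1,2,\dots$. It may use everything observed so far, and it may know $F$. In particular, it may be adversarial. The supervisor receives $z_k$, makes some calls, and announces $x_k$.

**Remark 2.1.** Several engines can be interleaved into one. If SA is among them, the supervisor is compared with SA as well as with the fast methods, as in Ref. 1.

We estimate a slope $g(x)^Tu$ as follows. Make $m\nu$ calls at $x$, average $\hat g^Tu$ within $m$ groups of size $\nu$, and take a median of the averages. By Chebyshev's inequality, each average has error above $2\sigma|u|/\sqrt\nu$ with conditional probability at most $1/4$. The Azuma–Hoeffding inequality then gives

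$$P\big(\text{the error of the median exceeds }2\sigma|u|/\sqrt\nu\big)\le e^{-m/8}. \tag{3}$$

## 3. SSC Algorithm without Function Values

The algorithm is assembled from three procedures. In each, $\beta\in(0,1)$ is a probability of failure. The first procedure moves from $a$ toward $b$ only as far as is safe.

**Procedure SAFE$(a,b,\nu,\beta)$.** If $a=b$, return $a$. Otherwise, put

$$\delta=2\sigma/\sqrt\nu,\qquad s=\delta|b-a|,\qquad I=\lceil\log_2(2+M/\delta)\rceil,\qquad \lambda(\nu)=3+\lceil\log_2I\rceil,$$

$$x(t)=a+t(b-a),\qquad t_i=1/(1+2^{-i}),\quad -I\le i\le I.$$

When a grid point $t$ is examined, estimate $g(x(t))^T(b-a)$ using $m=\lceil8\log(\lambda(\nu)/\beta)\rceil$ groups of size $\nu$. Let $d(t)$ be this estimate plus $2s$.

- Step 1. If $d(t_{-I})>0$, return $a$. Otherwise, if $d(t_I)\le0$, return $b$.
- Step 2. By bisection on the index $i$, find $p=t_i$ and $q=t_{i+1}$ with $d(p)\le0<d(q)$.
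- Step 3. Return $x(q)$ if $d(q)\le-d(p)$, and return $x(p)$ otherwise.

At most $\lambda(\nu)$ grid points are examined, so the cost is at most $\lambda(\nu)m\nu$ calls.

The second procedure competes with a list of points. It uses the positive increasing function

$$\phi(u)=\begin{cases}1+u,&u\ge0,\\ 1/(1-u+u^2/2),&u<0.\end{cases}$$

**Procedure SELECT$(Z,T,\beta)$.** Let $Z=(z_1,\dots,z_K)$ have diameter $\rho$. If $\rho=0$, return $z_1$. Otherwise, put

$$v=\sigma\rho,\qquad B=16v,\qquad \ell=\log(27K/\beta^3),\qquad \eta=\frac{\sqrt{\ell/T}}{34v}.$$

- Step 1. Set $c=z_1$. For $j=2,\dots,K$, replace $c$ by SAFE$(c,z_j,1,\beta/(6K))$.
- Step 2. For $j=1,\dots,K$, set $y_j=$ SAFE$(z_j,c,1,\beta/(6K))$ and $w_{1j}=1$.
- Step 3. For $t=1,\dots,T$, form
$$p_{tj}=\frac{w_{tj}}{\sum_iw_{ti}},\qquad \xi_t=\sum_jp_{tj}y_j.$$
Make one call at $\xi_t$, obtaining $\hat g_t$, and set
$$u_{tj}=\eta\,\hat g_t^T(\xi_t-y_j),\qquad w_{t+1,j}=w_{tj}\phi(u_{tj}),\qquad \gamma_t=\log\sum_jp_{tj}\phi(u_{tj}).$$
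- Step 4. Return
$$\bar x=\frac{\sum_t(\eta+\gamma_t/B)\,\xi_t}{\sum_t(\eta+\gamma_t/B)}.$$

We shall see that $\gamma_t\ge0$, so $\bar x$ lies in the convex hull of $Z$. The order of the arguments of SAFE is reversed between Steps 1 and 2. Step 1 protects the current champion $c$, whereas Step 2 protects each trial point.

The third procedure improves a point $x$ by means of a block of trial points.

**Procedure REFINE$(x,Z,\beta)$.** Let $T$ be the length of $Z$, and let $H=\lceil\frac12\log_2T\rceil$.

- Step 1. For each $z\in Z$ in turn, replace $x$ by SAFE$(x,z,1,\beta)$.
- Step 2. For each $z\in Z$, set $y(z)=$ SAFE$(z,x,1,\beta)$. Put $\rho_0=\max_z|y(z)-x|$.
- Step 3. For $h=0,\dots,H$, put $\rho_h=2^{-h}\rho_0$. Let $Y_h$ consist of the current $x$ and all $y(z)$ within distance $\rho_h$ of it. Compute $\bar x=$ SELECT$(Y_h,T,\beta)$, and replace $x$ by SAFE$(x,\bar x,T,\beta)$.
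- Step 4. Return $x$.

**Algorithm SSC-B (SSC with blending).** Let $x_0\in X$ and $\beta\in(0,1)$ be given.- Step 1. At iteration $k$, receive $z_k$. Set $x=x_{k-1}$ and $\beta_k=\beta/(16k^3)$.
- Step 2. For each $T\in\{1,2,4,\dots\}$ that divides $k$, replace $x$ by REFINE$(x,(z_{k-T+1},\dots,z_k),\beta_k)$.
- Step 3. Announce $x_k=x$.

## 4. Global Convergence and Convergence Rate of the SSC-B Algorithm

Every procedure uses fresh calls. Its guarantee therefore holds conditionally on all that happened before it started, including the choice of its arguments.

**Lemma 4.1.** Assume (A1)–(A2). With probability at least $1-\beta$, the point $y=$ SAFE$(a,b,\nu,\beta)$ satisfies

$$F(y)\le F(a),\qquad F(y)\le F(b)+8\sigma|y-b|/\sqrt\nu. \tag{4}$$

**Proof.** Assume $a\ne b$. Write $f(t)=F(x(t))$ and $f'(t)=g(x(t))^T(b-a)$. By (3), with probability at least $1-\beta$, every examined point satisfies

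$$f'(t)+s\le d(t)\le f'(t)+3s.$$

On this event, we show that the returned parameter $t$ satisfies $f(t)\le f(0)$ and $f(t)\le f(1)+4s(1-t)$, which is (4). Note that $f$ is Lipschitz with constant $Ms/\delta$, and that $2^{-I}\le\delta/M$.

Suppose that $d(t)>0$ for $t=t_{-I}$. Then $f(1)\ge f(t)-3s$. Since $t\le2^{-I}$, we also have $f(t)\ge f(0)-s$. Hence $a$ has the required properties.

Suppose that $d(t)\le0$ for $t=t_I$. Then $f(t)\le f(0)+tf'(t)\le f(0)-ts$. Since $1-t=2^{-I}t$, we also have $f(1)\le f(t)+ts$. Hence $b$ has the required properties.

In the remaining case, the definition of the grid gives

$$q-p=p(1-q)\le\min(p,1-q).$$

By convexity,

$$f(p)\le f(0)+p\,d(p)\le f(0),\qquad f(1)\ge f(q)-3s(1-q).$$

Thus $p$ has the first property, and $q$ has the second. If $d(q)\le-d(p)$, then $q$ also has the first, because

$$f(q)\le f(p)+(q-p)d(q)\le f(0)+p\,[d(p)+d(q)]\le f(0).$$

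If $d(q)>-d(p)$, then $p$ also has the second, because

$$\begin{aligned}f(1)-f(p)&\ge(q-p)f'(p)+(1-q)f'(q)\\&\ge(q-p)d(p)+(1-q)d(q)-3s(1-p)\\&\ge-3s(1-p).\qquad\square\end{aligned}$$

The first inequality in (4) has no error term. Errors therefore do not accumulate when SAFE is repeated, and Step 2 of SELECT does not harm the best trial point. We can now prove the main result.

**Theorem 4.1.** Assume (A1)–(A2). Let $Z$ be a list of $K$ points of $X$ with diameter $\rho$, and put $\lambda=\lambda(1)$. Then SELECT$(Z,T,\beta)$ makes at most

$$T+2K\lambda\lceil8\log(6K\lambda/\beta)\rceil$$

calls. With probability at least $1-\beta$, its output satisfies

$$F(\bar x)\le\min_jF(z_j)+68\,\sigma\rho\sqrt{\frac{\log(27K/\beta^3)}{T}}. \tag{5}$$

**Proof.** The number of calls follows from the definitions. Assume $\rho>0$. Let $F_Z=\min_jF(z_j)$, attained at the index $*$.

With probability at least $1-\beta/3$, all the runs of SAFE satisfy (4). Step 1 then gives $F(c)\le F_Z+8v$, and Step 2 gives

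$$F(y_*)\le F_Z,\qquad F(y_j)\le F_Z+B\quad\text{for all }j. \tag{6}$$

We condition on an outcome of Steps 1–2 for which (6) holds.

Put $u_-=\max(-u,0)$. For $a>0$,

$$\phi(-a)-(1-a)=\frac{a^2}{2}\cdot\frac{1+a}{1+a+a^2/2}.$$

Thus $0\le\phi(u)-1-u\le u_-^2/2$ for all $u$. The definition of $\xi_t$ gives $\sum_jp_{tj}u_{tj}=0$, and so

$$1\le e^{\gamma_t}\le1+\tfrac12\sum_jp_{tj}(u_{tj})_-^2. \tag{7}$$

In particular, $\gamma_t\ge0$, and $\bar x$ is a convex combination of the $y_j$. If $T<\ell$, then (5) already follows from (6). We may therefore assume $T\ge\ell$, which implies $e^{\eta B}\le e^{16/34}<2$.

Put $\Delta_t=F(\xi_t)-F_Z$. This quantity is determined before the call at step $t$, and $\Delta_t\le B$ by (6). Let $E_t$ and $\mathrm{Var}_t$ be conditional on the history before that call. By (A1), (A2) and (6),

$$E_tu_{t*}\ge\eta\Delta_t,\qquad E_tu_{tj}\ge\eta(\Delta_t-B),\qquad \mathrm{Var}_t\,u_{tj}\le\eta^2v^2. \tag{8}$$

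We first bound the weight of the best point from below. The function $\psi=1/\phi$ is decreasing, and its derivative is Lipschitz with constant 2. Expanding about $E_tu_{t*}$ and using (8), we get

$$E_t\psi(u_{t*})\le\psi(\eta\Delta_t)+\eta^2v^2.$$

Moreover, $e^a\psi(a)\le1$ for $a\le0$, and $e^a\psi(a)\le e^{a^2/2}$ for $a\ge0$. Hence

$$E_t\big[e^{\eta\Delta_t}\psi(u_{t*})\big]\le e^{\eta^2B^2/2}+2\eta^2v^2\le\exp\big[\eta^2(B^2/2+2v^2)\big].$$

Apply Markov's inequality to the product of these variables. With probability at least $1-\beta/3$,

$$\eta\sum_t\Delta_t\le\log w_{T+1,*}+T\eta^2(B^2/2+2v^2)+\log(3/\beta).$$

Since $w_{T+1,*}\le\sum_jw_{T+1,j}=K\exp(\sum_t\gamma_t)$, it follows that

$$\eta\sum_t\Delta_t\le\sum_t\gamma_t+T\eta^2(B^2/2+2v^2)+\log(3K/\beta). \tag{9}$$

Next, we bound the growth of the total weight on the set of steps $S=\{t:\Delta_t\ge-B\}$. For $t\in S$, (8) gives $E_tu_{tj}\ge-2\eta B$. Therefore

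$$(u_{tj})_-\le|u_{tj}-E_tu_{tj}-2\eta B|,\qquad E_t(u_{tj})_-^2\le\eta^2(4B^2+v^2).$$

By (7), $E_te^{\gamma_t}\le\exp[\eta^2(2B^2+v^2/2)]$ for $t\in S$. Membership in $S$ is determined before the call, so Markov's inequality applies again. With probability at least $1-\beta/3$,

$$\sum_{t\in S}\gamma_t\le T\eta^2(2B^2+v^2/2)+\log(3/\beta). \tag{10}$$

Outside $S$, the numbers $\gamma_t$ may be very large. The weights in Step 4 are chosen to cancel them. Indeed, $1+\Delta_t/B$ is negative outside $S$, and it is at most 2 on $S$. Add $\sum_t\gamma_t\Delta_t/B$ to both sides of (9) and use (10). This gives

$$\begin{aligned}\sum_t(\eta+\gamma_t/B)\Delta_t&\le2\sum_{t\in S}\gamma_t+T\eta^2(B^2/2+2v^2)+\log(3K/\beta)\\&\le\ell+T\eta^2(9B^2/2+3v^2)\\&\le2\ell,\end{aligned}$$

because $9B^2/2+3v^2=1155v^2\le(34v)^2$. The weights sum to at least $\eta T$. By convexity,

$$F(\bar x)-F_Z\le\frac{2\ell}{\eta T}=68v\sqrt{\ell/T}.$$

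The three probabilities of failure add up to at most $\beta$. $\square$

To obtain (2), replace $\sigma$ by $\max(\sigma,\epsilon/D)$ and take the least $T$ that makes the last term of (5) at most $\epsilon$.

The proof shows why the two costs add. Steps 1–2 treat the points separately, but only to the accuracy of a single observation. Step 3 works to high accuracy, but each of its calls serves all $K$ points. Its analysis uses only the one-sided bounds on the means in (8), so $M$ plays no role there.

We turn to the full algorithm. Write

$$G(x)=\sqrt{F(x)-F^*},\qquad L_k=\log(4k/\beta).$$

**Theorem 4.2.** Assume (A1)–(A2), and let SSC-B supervise any search engine. In the first $k$ iterations, it makes

$$O\big(k\,\lambda(k)\log(2k\lambda(k)/\beta)\log^2(2k)\big)$$

calls, where $\lambda(k)=O(\log\log(16+kM/\sigma))$. Put $C=2000$. With probability at least $1-\beta$, the following hold simultaneously for all $1\le j\le k$:

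$$F(x_k)\le F(x_{k-1}), \tag{11}$$

$$F(x_k)\le F(z_j)+C\sigma D\sqrt{\frac{L_k}{k-j+1}}. \tag{12}$$

If (A3) also holds, then on the same event

$$G(x_k)\le G(z_j)+C\sigma\sqrt{\frac{L_k}{\mu(k-j+1)}}. \tag{13}$$

**Proof.** Up to iteration $k$, a block of length $T$ costs

$$O\big(T\log(2T)\,\lambda(k)\log(2k\lambda(k)/\beta)\big)$$

calls. There are at most $k/T$ such blocks, and at most $1+\log_2k$ lengths. This gives the total.

Since $H+1\le T$, a block of length $T$ invokes SAFE and SELECT directly at most $4T$ times. Iteration $k$ therefore makes at most $8k$ such invocations. As $\sum_k8k\beta_k<\beta$, all of them satisfy (4) or (5) with probability at least $1-\beta$. We work on this event. The current point is changed only by SAFE, in which it is the first argument. Its value therefore never increases, which proves (11).

Consider a run of REFINE on a block $Z$ of length $T$, at an iteration no later than $k$. Its runs of SELECT have

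$$\ell\le\log\big(27(k+1)/\beta_k^3\big)\le10L_k.$$

Put $\theta=144\sigma\sqrt{10L_k/T}$. The set $Y_h$ lies in the ball of radius $\rho_h$ about the current point. By (5) and (4), after stage $h$ of Step 3,

$$F(x)\le F(y)+\theta\rho_h,\qquad y\in Y_h. \tag{14}$$

Fix $z\in Z$ and put $y=y(z)$, so that $F(y)\le F(z)$. Since $y\in Y_0$ and $\rho_0\le D$, the output of REFINE satisfies

$$F(x)\le F(z)+\theta D. \tag{15}$$

Now assume (A3), and put $\kappa=\sqrt{2/\mu}$. Then $|a-b|\le\kappa[G(a)+G(b)]$ for all $a,b\in X$. Factoring $G(a)^2-G(b)^2$, we obtain, for $\tau\ge0$,

$$F(a)\le F(b)+\tau|a-b|\quad\Longrightarrow\quad G(a)\le G(b)+\tau\kappa. \tag{16}$$

By (4) and (16), after Step 1 of REFINE we have $G(x)\le G(z)+8\sigma\kappa$. Likewise, Step 2 gives $G(y(z'))\le G(x)+8\sigma\kappa$ for every $z'\in Z$. Hence

$$\rho_0\le\kappa[2G(z)+24\sigma\kappa].$$

There are two cases. Suppose first that $y\in Y_H$. We have $\rho_H\le\rho_0/\sqrt T$ and $24\sigma/\sqrt T\le\theta$, so (14) gives

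$$G(x)^2\le G(z)^2+2\theta\kappa G(z)+\theta^2\kappa^2.$$

Otherwise, let $h\ge1$ be the first index with $y\notin Y_h$, and let $x'$ be the current point at the start of stage $h$. Then $|x'-y|>\rho_{h-1}/2$. By (14) for stage $h-1$,

$$F(x')\le F(y)+2\theta|x'-y|.$$

We apply (16), and recall that later stages do not increase $F$. In both cases, the output satisfies

$$G(x)\le G(z)+2\theta\kappa. \tag{17}$$

Finally, given $j\le k$, let $T$ be the largest power of two not exceeding $k-j+1$. The block of length $T$ that contains $z_j$ is processed at iteration $T\lceil j/T\rceil\le k$. Since $T>(k-j+1)/2$,

$$\theta\le645\,\sigma\sqrt{L_k/(k-j+1)}.$$

Now (12) and (13) follow from (15), (17) and monotonicity. $\square$

**Corollary 4.1.** Assume (A1)–(A2). For every search engine, almost surely $F(x_k)$ converges and

$$\lim_kF(x_k)\le\liminf_jF(z_j).$$

**Proof.** The probabilities of failure are summable. By the Borel–Cantelli lemma, almost surely no invocation fails after some iteration $k_0$. The proof of Theorem 4.2 then gives (11)–(12) for $k\ge j>k_0$. Let $k\to\infty$ with $j$ fixed, and then let $j\to\infty$. $\square$

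Thus one convergent engine, such as SA, ensures $F(x_k)\to F^*$, whatever is interleaved with it. The next result concerns speed. It treats an engine that restarts from the supervisor's point and needs to succeed only once in $K$ attempts.

**Corollary 4.2.** Assume (A1)–(A3), and let $0<\epsilon<\Delta=F(x_0)-F^*$. Suppose that, whenever $k\ge0$ is a multiple of $K$ and $F(x_k)-F^*>\epsilon$, some $j\in\{k+1,\dots,k+K\}$ satisfies

$$F(z_j)-F^*\le\tfrac14[F(x_k)-F^*].$$

Then, on the event of Theorem 4.2, $F(x_k)-F^*\le\epsilon$ whenever

$$k\ge C'\Big[K\log\frac{2\Delta}{\epsilon}+\frac{\sigma^2L_k}{\mu\epsilon}\Big],$$

where $C'$ is an absolute constant.

**Proof.** Fix such a $k$. Put $G_r=(3/4)^r\sqrt\Delta$, and let $R$ be the first index with $G_R^2\le\epsilon$. Define

$$a_r=\Big\lceil\frac{16C^2\sigma^2L_k}{\mu G_r^2}\Big\rceil,\qquad k_0=0,\qquad k_{r+1}=k_r+2K+a_r.$$

We have $R=O(\log(2\Delta/\epsilon))$ and $\sum_{r<R}G_r^{-2}\le16/(7\epsilon)$. Hence $k_R\le k$ for a suitable $C'$.

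Suppose that $F(x_k)-F^*>\epsilon$. By (11), the same holds at all earlier iterations. If $r<R$ and $G(x_{k_r})\le G_r$, the hypothesis gives $j\le k_r+2K$ with $G(z_j)\le G_r/2$. Then (13) yields

$$G(x_{k_{r+1}})\le G_r/2+G_r/4=G_{r+1}.$$

By induction, $G(x_{k_R})^2\le\epsilon$, a contradiction. $\square$

The first term is the cost of the engine under exact supervision. The second is the usual statistical cost of SA, up to a logarithm. It involves neither $K$ nor a condition number.

As Liu and Dai stress, the noise level is often hard to control in advance. We give two ways to proceed without knowing it. Neither retains the monotonicity (11), and both allow a delay.

**Theorem 4.3.** Assume (A1)–(A2), with $M$ and $D$ known and $\sigma$ unknown.

(i) Let $\epsilon>0$ be given. There is a supervisor that makes $O(k\lambda\log(2k\lambda/\beta))$ calls in $k$ iterations, with $\lambda$ as in (2). For every engine, with probability at least $1-\beta$,

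$$F(x_k)\le\min_{j\le k/2}F(z_j)+\epsilon\qquad\text{for all }k\ge\max(2,\,10^4\sigma^2D^2/\epsilon^2).$$

(ii) Let $0<\sigma_-\le\sigma_+$ be given, with $\sigma\le\sigma_+$, and put $R=1+\lceil\log_2(\sigma_+/\sigma_-)\rceil$. There is a supervisor whose cost is at most $O(R\log(2R))$ times the bound of Theorem 4.2 for $\sigma_-$. For every engine, with probability at least $1-\beta$, it satisfies (12) for all $j\le k/4$, and also (13) under (A3). In these bounds, $\sigma$ is replaced by $\max(\sigma,\sigma_-)$, and $C$ by a larger absolute constant.

**Proof.** Both supervisors change their point only when $k$ is a power of two.

(i) At such a $k$, put $\beta'=\beta/(2k)$ and $\ell=\log(27k/\beta'^3)$. Announce SELECT$((z_1,\dots,z_k),\lceil k\ell\rceil,\beta')$, run with $\epsilon\sqrt k/(68D)$ in place of $\sigma$.

This is a valid noise bound once $k\ge68^2\sigma^2D^2/\epsilon^2$. In that case, the error in (5) is at most $\epsilon$. The numbers $\beta'$ sum to $\beta$, and the bound on the calls holds whether or not the noise bound is valid. For general $k$, use the last power of two, which exceeds $k/2$.

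(ii) Run $R$ copies of SSC-B on the same trial points. Copy $r$, for $0\le r<R$, uses the noise bound $\sigma_r=2^r\sigma_-$ and the probability of failure $\beta/2$. Denote its iterates by $x_k^r$.

When $k$ is a power of two, start from $x=x_k^0$. For $r=0,\dots,R-1$ in increasing order, replace $x$ by SAFE$(x,x_k^r,k,\beta/(4Rk))$, run with $\sigma_r$. Announce the result.

Let $r$ be the first index with $\sigma_r\ge\sigma$, so that $\sigma_r\le2\max(\sigma,\sigma_-)$. With probability at least $1-\beta$, copy $r$ obeys Theorem 4.2, and all the runs of SAFE just described with index at least $r$ obey (4). The run with index $r$ produces a point $x'$ with

$$F(x')\le F(x_k^r)+8\sigma_r|x'-x_k^r|/\sqrt k,$$

and the later runs do not increase $F$. Combine this with (12) for copy $r$, or with (16) and (13). For general $k$, a point $z_j$ with $j\le k/4$ has age at least $k/4$ at the last power of two. The cost follows by adding the costs of the copies and of the runs of SAFE. $\square$

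## 5. Lower Bounds

The switching test of Ref. 1 has two features: it decides from function values, and it returns one of the points offered to it. We show that either feature forces the product of $K$ and the statistical cost. We also show that both terms in (2) are needed.

**Theorem 5.1.** Let $K\ge8$ and $\epsilon,\sigma>0$. Let $X$ be the unit simplex in $R^K$, with vertices $z_j=e_j$. Suppose that each call also returns an unbiased estimate of $F(x)$ with variance at most $\sigma^2$.

Consider a possibly randomized method that makes at most $N$ calls. Suppose that, for every problem satisfying (A1)–(A2) with $M=3K\epsilon$, it returns a point $x\in X$ such that

$$P\big(F(x)\le\min_jF(z_j)+\epsilon\big)\ge2/3.$$

Then the following hold.

- (i) $N\ge\max\{K/2,\ \sigma^2\log K/(27\epsilon^2)\}$.
- (ii) If the output is always one of the $z_j$, then $N\ge K\sigma^2/(16\epsilon^2)$.
- (iii) If the method uses only the estimates of function values, then $N\ge K\sigma^2/(9\epsilon^2)$.

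**Proof.** We use standard testing arguments (Refs. 8 and 23). In this proof, $x_j$ denotes a coordinate of $x$.

Each construction consists of a reference function $F_0$ and functions $F_1,\dots,F_K$. No permitted output is acceptable for two of the latter. Let $P_i$ be the law of the whole run on $F_i$, and let TV and KL denote total variation and relative entropy. Then

$$\frac23\le\frac1K+\frac1K\sum_{i=1}^K\mathrm{TV}(P_0,P_i).$$

Since $K\ge8$, this gives the first of the inequalities

$$\sum_i\mathrm{TV}(P_0,P_i)\ge K/2,\qquad\sum_i\mathrm{KL}(P_0\|P_i)\ge K/2. \tag{18}$$

The second follows from Pinsker's inequality $\mathrm{KL}\ge2\,\mathrm{TV}^2$ and convexity.

For the first bound in (i), take

$$F_0(x)=M\max_jx_j,\qquad F_i(x)=M\max_{j\ne i}x_j.$$

A call returns the exact value and $Me_j$, where $j$ is the least index attaining the relevant maximum. An acceptable output for $F_i$ has $x_i>2/3$. The answers for $F_i$ and $F_0$ agree unless $i$ is the index returned for $F_0$. Coupling the runs gives $\sum_i\mathrm{TV}(P_0,P_i)\le N$. Hence $N\ge K/2$.

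For (iii), take $F_0=0$ and $F_i(x)=-3\epsilon x_i$, with independent $N(0,\sigma^2)$ errors in the values. An acceptable output for $F_i$ has $x_i\ge2/3$. A call at $x$ contributes $9\epsilon^2x_i^2/(2\sigma^2)$ to the relative entropy, and $\sum_ix_i^2\le1$. By the chain rule and (18), $9N\epsilon^2/(2\sigma^2)\ge K/2$.

For the second bound in (i), use the same functions and values, and add independent $N(0,\sigma^2I)$ errors to the gradients. Then $\mathrm{KL}(P_i\|P_0)\le9N\epsilon^2/\sigma^2$. This also bounds the mutual information between a uniformly chosen $i$ and the run. Since the output identifies $i$ with probability at least $2/3$, Fano's inequality gives

$$9N\epsilon^2/\sigma^2\ge\tfrac23\log K-\log2\ge\tfrac13\log K.$$

For (ii), take functions of the form

$$F(x)=\sum_ja_j\max(2x_j-1,0).$$

For $F_0$, all $a_j$ equal $4\epsilon$. For $F_i$, the coefficient $a_i$ is lowered to $2\epsilon$, so $e_i$ is the only acceptable vertex.

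At most one coordinate of $x\in X$ exceeds $1/2$. If none does, the call returns zero for both the value and the subgradient. If $x_j>1/2$, it draws $\hat a$ from $N(a_j,\sigma^2/4)$ and returns $\hat a(2x_j-1)$ and $2\hat ae_j$. Such a call contributes $8\epsilon^2/\sigma^2$ to $\mathrm{KL}(P_0\|P_j)$ and nothing to the other terms. By (18), $8N\epsilon^2/\sigma^2\ge K/2$. $\square$

Here $D=\sqrt2$. Part (i) thus shows that, at fixed confidence and under (A2), the statistical term of (2) is optimal, including its factor $\log K$. The other term is optimal up to its logarithmic factors. Parts (ii)–(iii) concern the task of matching given points. They do not say that the algorithm of Ref. 1 is slow on these particular functions.

## 6. Conclusions

For convex Lipschitz problems with unbiased noise of finite variance, the cooperation principle of Liu and Dai holds for every search engine. The supervisor keeps whatever progress the engine makes, up to a statistical error that decays with time, at a polylogarithmic average cost per iteration. To achieve this, it must read gradients and blend the trial points.

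The constants have not been optimized, and no numerical tests are reported. It remains open whether a bounded number of calls per trial point suffices, and whether the factor $R$ in Theorem 4.3(ii) can be removed. Nonconvex objectives and biased errors are not covered.
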